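\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{hyperref}
\newtheorem{Th}{Theorem}
\newtheorem{Lm}{Lemma}
\newtheorem{coll}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\mathrm{co}\,}
\begin{document}
\title{How many particles must a player observe\\ in a zero-sum Markov game?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two opposed players control a mean-field system of $N$ particles with finitely many types. A player who can read the whole state arbitrarily often is known to guarantee the value of the limiting differential game up to $O(N^{-1/2})$. We determine how much observation is needed. Assume the Isaacs condition, Lipschitz data and $N\geq\eps^{-2}$. In the worst case over games, accuracy of order $\eps$ takes order $\eps^{-2}$ readings of the whole state, or $\eps^{-4}$ inspections of labelled particles, or $\eps^{-6}$ anonymous samples. If the two controls enter the drift additively, the orders are $\eps^{-1}$, $\eps^{-3}$ and $\eps^{-4}$. Upper and lower bounds agree up to constant factors, as they do on a scale of classes joining these two cases. The smaller upper bounds also hold when the player has finitely many controls. They come from a strategy whose guide lags behind the system. Its discretization error is linear in the time step, whereas the classical estimate is the square root of the step.

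\vspace{3pt}\noindent\textbf{Keywords:} continuous-time Markov games, differential games, control with guide strategies, sample complexity.
\end{abstract}

\section{Introduction}

This paper studies the amount of observation that near optimal play requires in a zero-sum Markov game for $N$ interacting particles. As $N\to\infty$, such a game is approximated by a deterministic differential game \cite{Kol}. Averboukh \cite{Av1} showed that a player does not have to see the opponent's control to use this approximation. The Krasovskii--Subbotin control with guide \cite{KS} guarantees her the value of the differential game up to $O(N^{-1/2})$. The method was extended to generators of L\'evy--Khintchine type in \cite{Av2}. In both papers the player knows the exact state at every correction of her control, and the number of corrections tends to infinity while the system is fixed.

The state of a particle system, however, is learned by looking at particles. We therefore give the player a finite budget of queries, of one of three kinds. A \emph{census} reveals the current distribution of types. An \emph{inspection} reveals the type of one particle named by the player. A \emph{poll} reveals the type of one anonymous random particle. The player schedules the queries adaptively. The opponent sees the entire past.

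The answer depends on how the controls interact. Call a game $m$-separated if the player's control set splits into $m$ pieces, on each of which the two controls enter the drift additively. Games with separated dynamics have $m=1$. A game in which the player has $m$ controls is $m$-separated, whatever the opponent's control set is. Under the Isaacs condition, for Lipschitz data and $N\geq\eps^{-2}$, we prove that the worst-case number of queries needed for accuracy of order $\eps$ has the following order.
\begin{center}
\begin{tabular}{l|ccc}
 & censuses & inspections & polls\\ \hline
separated dynamics & $\eps^{-1}$ & $\eps^{-3}$ & $\eps^{-4}$\\
$m$-separated, $k=\min\{m\eps^{-1},\eps^{-2}\}$ & $k$ & $k\eps^{-2}$ & $k^2\eps^{-2}$\\
all games & $\eps^{-2}$ & $\eps^{-4}$ & $\eps^{-6}$
\end{tabular}
\end{center}
The constants do not depend on $m$ or $N$. Thus the labels of the particles, which play no role in the dynamics or in the payoff, change the exponent. The accuracy $N^{-1/2}$ of \cite{Av1} takes order $N$ censuses in general, while order $\sqrt N$ suffices if the player has finitely many controls.

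The last fact rests on an estimate that appears to be new for deterministic differential games as well. With time step $\delta$, the extremal shift and the usual max-min schemes have the error bound $O(\sqrt\delta)$ \cite{KS}, \cite{Soug}. For a player with $m$ controls we obtain $O(m\delta)$, with no convexity or smoothness of the value. First order was known for one-player problems with finitely many controls \cite{Sand}.

Several ideas come from earlier work. Our guide keeps one buffer for each piece of the control set and moves until some buffer is empty. This is modelled on the queues used for stochastic bandits with delayed feedback by Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}. It is combined with the classical observation that a short delay is harmless when the dynamics is separated \cite{Fr}. Minkowski sums occur as invariant sets in vector balancing games \cite{Bar}. In our lower bound the opponent gains distance by perpendicular moves, as in Spencer's balancing games \cite{Sp} and in the pursuit of an imprecisely located target studied by Rote \cite{Rote} and by Klein and Suri \cite{KlS}. The errors in these pursuit problems are adversarial. Ours are statistical, and we treat them by Assouad's method \cite{Ts}. Costly or intermittent observation has been studied for particular pursuit games in \cite{HZ}, \cite{Ma}, and subsampling of agents for cooperative mean-field problems in \cite{AKQ}. We know of no earlier matching bounds on the number of observations in particle games.

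Section \ref{s_prel} describes the two games. In Section \ref{s_str} we define the strategies and state the results. Section \ref{s_obs} deals with the statistical errors, and Section \ref{s_key} bounds the distance to the guide. The upper bounds are proved in Section \ref{s_up} and the lower bounds in Section \ref{s_low}.

\section{Preliminaries}\label{s_prel}

Let $\Sigma_d$ be the simplex of probability row vectors in $\mathbb{R}^d$, with vertices $\mathbf e_1,\ldots,\mathbf e_d$. The norm is Euclidean. Let $U$ and $V$ be compact metric spaces. For $t\in[0,T]$, $x\in\Sigma_d$, $u\in U$, $v\in V$ let $Q(t,x,u,v)$ be a Kolmogorov matrix, so its off-diagonal entries are nonnegative and its rows sum to zero. Put $f(t,x,u,v)=xQ(t,x,u,v)$. The following conditions are assumed throughout.
\begin{itemize}
\item The entries of $Q$ are continuous, bounded by $K$ in absolute value, and $K$-Lipschitz in $t$ and in $x$.
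\item The payoff $\sigma:\Sigma_d\to\mathbb{R}$ is $R$-Lipschitz.
\item The Isaacs condition holds: for all $t$, $x$ and $p\in\mathbb{R}^d$,
$$H(t,x,p):=\min_{u\in U}\max_{v\in V}\langle p,f(t,x,u,v)\rangle=\max_{v\in V}\min_{u\in U}\langle p,f(t,x,u,v)\rangle .$$
\end{itemize}
These are the assumptions of \cite{Av1}, with Lipschitz continuity in $t$ added.

There are $N$ particles, and $h=1/N$. We write $\chi_l(t)=\mathbf e_i$ if particle $l$ has type $i$ at time $t$. The state is $X(t)=h\sum_l\chi_l(t)$, and $X(0)=y$ is known to both players. The particles are driven by independent Poisson random measures. Given predictable controls, a particle of type $i$ turns into type $i'$ with intensity $Q_{ii'}(t,X(t-),u(t),v(t))$. Hence the processes
$$\mathcal M_l(t)=\chi_l(t)-\chi_l(0)-\int_0^t\chi_l(r)Q(r,X(r),u(r),v(r))\,dr$$
are orthogonal martingales. If $\mathcal M_L$ is their average over a set $L$ of particles chosen at time $0$, then
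\begin{equation}\label{mart}
\E\|\mathcal M_L(t')-\mathcal M_L(t)\|^2\leq 2K|t'-t|/|L|.
\end{equation}
The average over all particles is denoted by $\mathcal M$. Thus $dX=f(t,X,u,v)\,dt+d\mathcal M$. The first player chooses $u$ and minimizes $\E\sigma(X(T))$. The second player chooses $v$ and maximizes it.

The limiting game has the dynamics $\dot x=f(t,x,u,v)$ and the payoff $\sigma(x(T))$. We may extend $f$ and $\sigma$ to $\mathbb{R}^d$ by composing them with the projection onto $\Sigma_d$. The simplex is invariant, so the extension does not affect the game on it. The value $\Val$ is the minimax (viscosity) solution of
\begin{equation}\label{HJ}
\partial_tW+H(t,x,\nabla W)=0,\qquad W(T,x)=\sigma(x),
\end{equation}
see \cite{Subb}. We use its stability in the following form.

\begin{Lm}\label{l_stab}
Let nonempty closed sets $U_1,\ldots,U_m$ cover $U$, let $\nu_1,\ldots,\nu_m$ be probabilities on $V$, and let $(\tau,w_*)\in[0,T]\times\Sigma_d$. There are measures $\mu_{\alpha,t}$ on $U_\alpha$, measurable in $t$ and with $\sum_\alpha\mu_{\alpha,t}(U_\alpha)=1$, such that the solution of
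$$\dot w(t)=\sum_{\alpha=1}^m\int_{U_\alpha}\int_V f(t,w(t),u,v)\,\nu_\alpha(dv)\,\mu_{\alpha,t}(du),\qquad w(\tau)=w_*,$$
satisfies $\Val(t,w(t))\leq\Val(\tau,w_*)$ for all $t\in[\tau,T]$.
\end{Lm}
\begin{proof}
We apply the criterion of weak decrease \cite[Ch.~4, \S6]{CLSW}. Let $F$ be a bounded Lipschitz multifunction with convex compact values. Let $W$ be continuous and satisfy $p_0+\min_{\phi\in F(t,x)}\langle p,\phi\rangle\leq0$ for every subgradient $(p_0,p)$ of $W$ at $(t,x)$, $0<t<T$. Then from every position there starts a solution of $\dot w\in F(t,w)$ along which $W$ does not exceed its initial value.

Take $F(t,x)=\co\bigcup_\alpha\{\int f(t,x,u,v)\nu_\alpha(dv):u\in U_\alpha\}$. Then $\min_{\phi\in F}\langle p,\phi\rangle\leq H(t,x,p)$, so by (\ref{HJ}) the criterion applies to $W=\Val$. Filippov's selection lemma gives the measures $\mu_{\alpha,t}$.
\end{proof}

The game is called \emph{$m$-separated} if $U$ is covered by nonempty closed sets $U_1,\ldots,U_m$ such that $f(t,x,u,v)-f(t,x,u',v)$ does not depend on $v$ whenever $u$ and $u'$ lie in the same $U_\alpha$. By convention every game is $\infty$-separated. For finite $m$, fix $u^\alpha\in U_\alpha$ and put $b_\alpha(t,x,v)=f(t,x,u^\alpha,v)$. Then
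\begin{equation}\label{split}
f(t,x,u,v)=a_\alpha(t,x,u)+b_\alpha(t,x,v),\qquad u\in U_\alpha,
\end{equation}
with $a_\alpha(t,x,u^\alpha)=0$.

The letter $C$ denotes constants depending only on $d$, $K$ and $T$. The functions $f$, $a_\alpha$, $b_\alpha$ are bounded by $C$ and are $C$-Lipschitz in $(t,x)$.

\section{Control with guide strategies under a budget of queries}\label{s_str}

We number the kinds of queries by $\kappa=1,2,3$. A query at time $t$ returns
\begin{enumerate}
\item (census) the vector $X(t)$;
\item (inspection) the vector $\chi_l(t)$, for a label $l$ chosen by the player;
\item (poll) the vector $\chi_l(t)$, for a new independent uniformly distributed label $l$, which is not disclosed.
\end{enumerate}
A \emph{strategy with budget $M$} makes at most $M$ queries of a given kind. At the start, and after each answer, the first player selects her next query, its time, and a measurable open-loop control to be used until then. Several queries may be made at one instant. Her choices may depend on the previous answers and on an independent random variable. She has no other information. The second player may use any nonanticipative rule. His control can depend on the past of all the particles, on the past actions of the first player, and on his own randomization. Put
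$$\Gamma_\kappa(N,M,y)=\inf\sup\E\sigma(X(T)),$$
where the infimum is over strategies with $M$ queries of kind $\kappa$ and the supremum is over the rules of the second player.

Our strategies use a uniform partition $t_j=j\delta$, $0\leq j\leq J$, $\delta=T/J$. The answers are first converted into vectors $Y_0=y,Y_1,\ldots,Y_J$, with a noise level $\eta\geq\sqrt h$.
\begin{itemize}
\item \emph{Censuses.} Put $Y_j=X(t_j)$ and $\eta^2=h$.
\item \emph{Inspections.} Choose once a uniformly random set $L$ of $n\leq N$ particles, and let $\hat X(t)=n^{-1}\sum_{l\in L}\chi_l(t)$. Put $Y_j=y+\hat X(t_j)-\hat X(0)$ and $\eta^2=1/n$.
\item \emph{Polls.} Let $\hat X_j^-$ and $\hat X_j^+$ be the means of two successive batches of $n$ polls at time $t_j$. Put $Y_{j+1}=Y_j+\hat X_{j+1}^--\hat X_j^+$ and $\eta^2=h+1/(n\delta)$.
\end{itemize}
Two separate batches are used so that the errors in the increments are martingale differences. The vector $Y_J$ is needed only in the proofs. The three procedures therefore cost at most $J$, $nJ$ and $2nJ$ queries.

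The first way to choose the control is the rule of \cite{KS}, \cite{Av1}, applied to $Y_j$.

\medskip\noindent\textbf{Extremal shift.} Put $w_0=y$. At time $t_j$ let $z_j=Y_j-w_j$, and let $(u_j,v_j)$ be a saddle point of $\langle z_j,f(t_j,w_j,u,v)\rangle$. Use $u_j$ on $(t_j,t_{j+1}]$. Apply Lemma \ref{l_stab} from $(t_j,w_j)$, with $U_1=U$ and $\nu_1$ the unit mass at $v_j$, and put $w_{j+1}=w(t_{j+1})$.
\medskip

The second way is for $m$-separated games with $m<\infty$. For a position $P=(\tau,w)$ and $\theta\in[0,\delta]^m$ put $A_\alpha(P)=\co a_\alpha(P,U_\alpha)$, $B_\alpha(P)=\co b_\alpha(P,V)$ and
$$\mathcal Z(P,\theta)=\sum_{\alpha=1}^m\bigl[\theta_\alpha B_\alpha(P)-(\delta-\theta_\alpha)A_\alpha(P)\bigr].$$
The meaning is as follows. In the piece $U_\alpha$, the system has undergone $\theta_\alpha$ time units of the opponent's action which the guide has not yet copied. The guide has used $\delta-\theta_\alpha$ time units of the player's action which the system has not yet copied. The set $\mathcal Z$ consists of the displacements that these backlogs can produce.

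\medskip\noindent\textbf{Buffered guide.} At time $t_j$ the guide consists of a position $P_j=(\tau_j,w_j)$ and a vector $\theta\in[0,\delta]^m$ with
\begin{equation}\label{clock}
\tau_j+\theta_1+\ldots+\theta_m=t_j .
\end{equation}
Initially $P_0=(0,y)$ and $\theta=0$. One step consists of three operations.
\begin{itemize}
\item[(b1)] Project $Y_j-w_j$ onto $\mathcal Z(P_j,\theta)$ and call the residual $z_j$. Thus
\begin{equation}\label{proj}
Y_j-w_j=\sum_\alpha\bigl[\theta_\alpha\bar b_\alpha-(\delta-\theta_\alpha)\bar a_\alpha\bigr]+z_j
\end{equation}
with $\bar a_\alpha\in A_\alpha(P_j)$ and $\bar b_\alpha\in B_\alpha(P_j)$. Choose probabilities $\nu_\alpha$ with $\bar b_\alpha=\int b_\alpha(P_j,v)\nu_\alpha(dv)$.
\item[(b2)] Follow the trajectory given by Lemma \ref{l_stab} for these $\nu_\alpha$, starting from $P_j$. Stop at the first time $\tau_{j+1}\geq\tau_j$ at which one of the numbers $\lambda_\alpha=\int_{\tau_j}^{\tau_{j+1}}\mu_{\alpha,t}(U_\alpha)dt$ equals $\theta_\alpha$. Let $\iota$ be such an index, and put $w_{j+1}=w(\tau_{j+1})$. Choose $a'_\alpha\in A_\alpha(P_j)$ with
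$$\lambda_\alpha a'_\alpha=\int_{\tau_j}^{\tau_{j+1}}\int_{U_\alpha}a_\alpha(P_j,u)\,\mu_{\alpha,t}(du)\,dt .$$
\item[(b3)] On $(t_j,t_{j+1}]$ use a piecewise constant control with values in $U_\iota$ such that
$$\int_{t_j}^{t_{j+1}}a_\iota(P_j,u(t))\,dt=(\delta-\theta_\iota)\bar a_\iota+\theta_\iota a'_\iota .$$
Replace $\theta$ by $\theta'$, where $\theta'_\iota=\delta$ and $\theta'_\alpha=\theta_\alpha-\lambda_\alpha$ for $\alpha\neq\iota$.
\end{itemize}
Since $\sum_\alpha\lambda_\alpha=\tau_{j+1}-\tau_j$, the stop in (b2) occurs at a time $\tau_{j+1}\leq t_j$. At that time $\lambda_\alpha\leq\theta_\alpha$ for all $\alpha$. Hence $\theta'\in[0,\delta]^m$, and (\ref{clock}) is preserved. By Carath\'eodory's theorem, $d+1$ values of the control suffice in (b3). There are finitely many histories of answers, so neither construction raises a question of measurability.

For $M\geq1$ and $m\in\mathbb N\cup\{\infty\}$ define
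\begin{gather*}
r_1(M,m)=\min\{m/M,\ M^{-1/2}\},\qquad r_2(M,m)=\min\{(m/M)^{1/3},\ M^{-1/4}\},\\
r_3(M,m)=\min\{(m^2/M)^{1/4},\ M^{-1/6}\}.
\end{gather*}
If $\eps=r_\kappa(M,m)$, then $\eps\leq1$, and
\begin{equation}\label{budget}
k:=\min\{m\eps^{-1},\eps^{-2}\}\geq1,\qquad
M=\begin{cases}k,&\kappa=1,\\ k\eps^{-2},&\kappa=2,\\ k^2\eps^{-2},&\kappa=3.\end{cases}
\end{equation}
So the next two theorems give the table of the Introduction.

\begin{Th}\label{t_up}
Let the game be $m$-separated, $m\in\mathbb N\cup\{\infty\}$. Then for all $N,M\geq1$, every initial state $y$ and $\kappa=1,2,3$,
$$\Gamma_\kappa(N,M,y)\leq\Val(0,y)+CR\bigl(\sqrt h+r_\kappa(M,m)\bigr),$$
where $C$ depends only on $d$, $K$ and $T$.
\end{Th}

\begin{Th}\label{t_low}
There is an absolute constant $c>0$ for which the following holds with $d=3$, $T=K=R=1$ and $y=\mathbf e_1$.
\begin{itemize}
\item[\rm(i)] For every finite $m$ there is an $m$-separated game such that, for all $N$, $M$ and $\kappa$,
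$$\Gamma_\kappa(N,M,y)\geq\Val(0,y)+c\bigl(\sqrt h+r_\kappa(M,m)\bigr).$$
\item[\rm(ii)] There is a game such that, for all $N$, $M$ and $\kappa$,
$$\Gamma_\kappa(N,M,y)\geq\Val(0,y)+c\bigl(\sqrt h+r_\kappa(M,\infty)/\log(2M)\bigr).$$
\end{itemize}
\end{Th}

We have $r_\kappa(M,m)=r_\kappa(M,\infty)$ for $m\geq\sqrt M$. Hence (i) shows that Theorem~\ref{t_up} is sharp up to a constant for $m=\infty$ too, with a game that depends on $M$. By (ii), the exponents for $m=\infty$ cannot be improved even if the constant is allowed to depend on the game.

\begin{coll}\label{c_fin}
Let $U$ be finite. Suppose that the first player reads the state at the points of a uniform partition with step $\delta$ and keeps her control constant between them. Then she can guarantee
$$\Val(0,y)+CR\bigl(\sqrt h+|U|\delta\bigr)$$
in the Markov game, and $\Val(0,y)+CR|U|\delta$ in the differential game. In the first bound the factor $|U|$ cannot be replaced by $o(|U|)$.
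\end{coll}

\section{Properties of the observed increments}\label{s_obs}

Let $\mathcal G_j$ be the $\sigma$-algebra of the whole history up to the moment when $Y_j$ is computed. In the case of polls it includes $\hat X_j^-$ but not $\hat X_j^+$.

\begin{Lm}\label{l_obs}
For each of the three procedures and any controls, $\E\|X(T)-Y_J\|^2\leq C\eta^2$. Moreover, there are random vectors $\xi_j$ and random variables $\gamma_j\geq\delta$ with
$$\E[\xi_j|\mathcal G_j]=0,\qquad \E\|\xi_j\|^2\leq C\eta^2\delta,\qquad \E\gamma_j^2\leq C(\eta^2+\delta^2),$$
such that for all $(\tau,w)\in[0,T]\times\Sigma_d$
\begin{multline}\label{frozen}
\Bigl\|Y_{j+1}-Y_j-\xi_j-\int_{t_j}^{t_{j+1}}f(\tau,w,u(t),v(t))\,dt\Bigr\|\\ \leq C\delta\bigl(|t_j-\tau|+\|Y_j-w\|+\gamma_j\bigr).
\end{multline}
\end{Lm}
\begin{proof}
We first obtain a representation
\begin{equation}\label{incr}
Y_{j+1}-Y_j=\int_{t_j}^{t_{j+1}}f(t,X(t),u(t),v(t))\,dt+\xi_j+\delta\rho_j,
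\end{equation}
where $\xi_j$ is $\mathcal G_{j+1}$-measurable with the stated properties and $\E\|\rho_j\|^2\leq C\eta^2$.

For censuses take $\xi_j=\mathcal M(t_{j+1})-\mathcal M(t_j)$ and $\rho_j=0$, and use (\ref{mart}). For polls take $\rho_j=0$ and
$$\xi_j=\mathcal M(t_{j+1})-\mathcal M(t_j)+\bigl(\hat X^-_{j+1}-X(t_{j+1})\bigr)-\bigl(\hat X^+_j-X(t_j)\bigr).$$
Each sampling error has conditional mean zero and second moment at most $1/n$.

For inspections, $\E\|\hat X(0)-y\|^2\leq1/n$. All particles are subject to the same matrix $Q_t=Q(t,X(t),u(t),v(t))$, so
$$d(\hat X-X)=(\hat X-X)Q_t\,dt+d(\mathcal M_L-\mathcal M).$$
By (\ref{mart}) and Gronwall's inequality, $\E\|\hat X(t)-X(t)\|^2\leq C/n$. This holds even if the opponent knows $L$. Take $\xi_j=\mathcal M_L(t_{j+1})-\mathcal M_L(t_j)$ and $\delta\rho_j=\int_{t_j}^{t_{j+1}}(\hat X-X)Q_t\,dt$.

Summing (\ref{incr}) gives $Y_j-X(t_j)=\sum_{i<j}(\xi_i+\delta\rho_i)-\mathcal M(t_j)$. The $\xi_i$ are orthogonal and $h\leq\eta^2$, so $\E\|Y_j-X(t_j)\|^2\leq C\eta^2$ for all $j\leq J$. Also $\E\|X(t)-X(t_j)\|^2\leq C(\delta^2+h\delta)$ on $[t_j,t_{j+1}]$. Therefore
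$$\gamma_j=\delta+\|\rho_j\|+\frac1\delta\int_{t_j}^{t_{j+1}}\|X(t)-Y_j\|\,dt$$
has the required second moment. Inequality (\ref{frozen}) follows from (\ref{incr}) and the Lipschitz continuity of $f$.
\end{proof}

\section{Key estimates}\label{s_key}

We use the inequality
\begin{equation}\label{young}
(a+b)^2\leq(1+\ell)a^2+(1+1/\ell)b^2,\qquad \ell>0 .
\end{equation}
The first lemma is a quantitative form of the estimate in \cite{KS}, \cite{Av1}.

\begin{Lm}\label{l_shift}
For the extremal shift, $\E\|Y_J-w_J\|^2\leq C(\eta^2+\delta)$.
\end{Lm}
\begin{proof}
Put
$$g_j=\frac1\delta\int_{t_j}^{t_{j+1}}\int_U\bigl[f(t_j,w_j,u_j,v(t))-f(t_j,w_j,u,v_j)\bigr]\mu_{1,t}(du)\,dt .$$
Then $\|g_j\|\leq C$, and $\langle z_j,g_j\rangle\leq0$ by the saddle point property. Hence
$$\E\|z_j+\xi_j+\delta g_j\|^2\leq\E\|z_j\|^2+C\delta(\eta^2+\delta).$$
Freezing the position in the motion of the guide causes an error of at most $C\delta^2$. So (\ref{frozen}) gives
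$$\|z_{j+1}\|\leq\|z_j+\xi_j+\delta g_j\|+C\delta(\|z_j\|+\gamma_j).$$
By (\ref{young}) with $\ell=\delta$ we get $\E\|z_{j+1}\|^2\leq(1+C\delta)\E\|z_j\|^2+C\delta(\eta^2+\delta)$. Since $z_0=0$, the claim follows by iteration.
\end{proof}

The term $\delta$ in Lemma \ref{l_shift} comes from the squares $\delta^2\|g_j\|^2$. With the buffered guide these squares do not occur, because the buffers absorb the difference of the drifts exactly.

\begin{Lm}\label{l_buf}
For the buffered guide, $\E\|Y_J-w_J\|^2\leq C(\eta^2+m^2\delta^2)$.
\end{Lm}
\begin{proof}
The set $\mathcal Z(P,\theta)$ lies in the ball of radius $Cm\delta$ about the origin. It is $Cm\delta$-Lipschitz in $P$ for the Hausdorff distance. Define $z_J$ by (b1) as well. Then
\begin{equation}\label{lag}
0\leq t_j-\tau_j\leq m\delta,\qquad \|Y_j-w_j\|\leq\|z_j\|+Cm\delta .
\end{equation}
Also $z_0=0$, since $0\in A_\alpha(P_0)$ for all $\alpha$.

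Consider step $j$ and freeze all coefficients at $P_j$. By (\ref{split}) and (b3), the frozen increment of the system is
$$I=\int_{t_j}^{t_{j+1}}f(P_j,u(t),v(t))\,dt=(\delta-\theta_\iota)\bar a_\iota+\theta_\iota a'_\iota+\delta b,$$
where $b\in B_\iota(P_j)$ is determined by the opponent. The frozen increment of the guide is $I'=\sum_\alpha\lambda_\alpha(a'_\alpha+\bar b_\alpha)$. From (\ref{proj}) and $\lambda_\iota=\theta_\iota$ we obtain
$$Y_j-w_j-z_j+I-I'=\delta b+\sum_{\alpha\neq\iota}\bigl[\theta'_\alpha\bar b_\alpha-(\delta-\theta_\alpha)\bar a_\alpha-\lambda_\alpha a'_\alpha\bigr].$$
For $\alpha\neq\iota$ we have $(\delta-\theta_\alpha)+\lambda_\alpha=\delta-\theta'_\alpha$, and $A_\alpha(P_j)$ is convex. Since $\theta'_\iota=\delta$, it follows that
\begin{equation}\label{incl}
Y_j-w_j-z_j+I-I'\in\mathcal Z(P_j,\theta').
\end{equation}

Put $\ell_j=\tau_{j+1}-\tau_j+\delta$. Freezing causes three errors. First,
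$$\|w_{j+1}-w_j-I'\|\leq C(\tau_{j+1}-\tau_j)^2\leq Cm\delta\ell_j.$$
Second, the Hausdorff distance between $\mathcal Z(P_j,\theta')$ and $\mathcal Z(P_{j+1},\theta')$ is at most $Cm\delta\ell_j$. Third, by (\ref{frozen}) and (\ref{lag}),
$$\|Y_{j+1}-Y_j-\xi_j-I\|\leq C\delta(m\delta+\|z_j\|+\gamma_j).$$
Now $\|z_{j+1}\|$ is the distance from $Y_{j+1}-w_{j+1}$ to $\mathcal Z(P_{j+1},\theta')$. So (\ref{incl}) yields
$$\|z_{j+1}\|\leq\|z_j+\xi_j\|+Cm\delta\ell_j+C\delta(\|z_j\|+\gamma_j).$$
The variables $z_j$ and $\ell_j$ are $\mathcal G_j$-measurable, and $\delta\leq\ell_j\leq T$. By (\ref{young}) with $\ell=\ell_j$, there is $C_1=C_1(d,K,T)$ such that
$$\E\bigl[\|z_{j+1}\|^2\big|\mathcal G_j\bigr]\leq e^{C_1\ell_j}\|z_j\|^2+Cm^2\delta^2\ell_j+C\,\E\bigl[\|\xi_j\|^2+\delta\gamma_j^2\big|\mathcal G_j\bigr].$$
Multiply by the $\mathcal G_j$-measurable factor $e^{-C_1(\tau_{j+1}+t_{j+1})}$, take expectations and sum over $j$. The terms containing $z_j$ telescope, and $\sum_j\ell_j\leq2T$. Thus $\E\|z_J\|^2\leq C(m^2\delta^2+\eta^2)$. It remains to use (\ref{lag}).
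\end{proof}

\section{Near optimal strategies}\label{s_up}

\begin{proof}[Proof of Theorem \ref{t_up}]
In both constructions $\Val$ does not increase from one position of the guide to the next. For the extremal shift this gives $\sigma(w_J)\leq\Val(0,y)$. The buffered guide ends at a time $\tau_J\geq T-m\delta$. Continuing it to time $T$ by Lemma \ref{l_stab}, we get $\sigma(w_J)\leq\Val(0,y)+CRm\delta$. Moreover,
$$\sigma(X(T))\leq\sigma(w_J)+R\|X(T)-Y_J\|+R\|Y_J-w_J\|.$$
By Lemmas \ref{l_obs}--\ref{l_buf}, the better of the two strategies guarantees
\begin{equation}\label{guar}
\E\sigma(X(T))\leq\Val(0,y)+CR\bigl(\eta+\min\{m\delta,\sqrt\delta\}\bigr).
\end{equation}

Let $\eps=r_\kappa(M,m)$, take $k$ from (\ref{budget}), and put $J=\lfloor k\rfloor\geq k/2$. Then $\min\{m\delta,\sqrt\delta\}\leq C\eps$. It remains to achieve $\eta^2\leq h+C\eps^2$ within the budget.

For censuses, $J\leq M$ and $\eta^2=h$. For inspections take $n=\min\{N,\lfloor\eps^{-2}\rfloor\}$. Then $nJ\leq M$ and $\eta^2\leq h+2\eps^2$. For polls with $M\geq2J$ take $n=\lfloor M/(2J)\rfloor$. Then $1/(n\delta)\leq4J^2/(MT)\leq4\eps^2/T$. For polls with $M<2J$, (\ref{budget}) gives $\eps^2>1/2$. In this case the bound holds for every strategy, because the oscillation of $\sigma$ is at most $\sqrt2R$.
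\end{proof}

To obtain the two bounds of Corollary \ref{c_fin}, use the buffered guide with censuses and let the sets $U_\alpha$ be singletons. The control in (b3) is then constant. In the differential game the same proof applies with $\xi_j=0$ and $\eta=0$. The last assertion of the corollary is proved at the end of the next section.

\section{Lower bounds}\label{s_low}

In this section $c$ denotes positive absolute constants. We construct the game, prove two lower bounds for it, and then deduce Theorem \ref{t_low}.

Let $\Pi=\{x\in\mathbb{R}^3:x_1+x_2+x_3=0\}$. Let $S$ be the unit circle in $\Pi$, and let $p\mapsto p^\perp$ be a rotation of $\Pi$ by a right angle. Cover $S$ by $m$ closed arcs $S_\alpha$ of length $2\pi/m$ with midpoints $o_\alpha$. For $p\in S$ put
$$\beta_\alpha(p)=\omega_\alpha(p)(p-o_\alpha),\qquad \omega_\alpha(p)=\min\{m,\ 8/\|p-o_\alpha\|\}\geq1 .$$
If $q\in S_\alpha$, then $\|q-o_\alpha\|\leq\pi/m$ and $\omega_\alpha(q)=m$. Let $U$ be the disjoint union of the sets $U_\alpha=\{\alpha\}\times S_\alpha$, and let $V=S\times[-\frac12,\frac12]$. For $u=(\alpha,q)$ and $v=(p,s)$ put
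$$g(u,v)=\beta_\alpha(p)-\beta_\alpha(q)+s\,p^\perp-\frac{s^2}{m}\,p .$$
Note that $\|g\|\leq12$. For $m=1$ and $s=0$ we have $g=p-q$, which describes a pursuit with equal speeds. In general the opponent can also step sideways with speed $s$, at the price of a radial speed $s^2/m$.

\begin{Lm}\label{l_geom}
For all $u=(\alpha,q)\in U$ and $v=(p,s)\in V$,
$$\langle p,\beta_\alpha(p)-\beta_\alpha(q)\rangle\geq0,\qquad \langle q,g(u,v)\rangle\leq0 .$$
\end{Lm}
\begin{proof}
Write $o=o_\alpha$, $\omega=\omega_\alpha(p)$, $\rho=\|p-o\|$ and $r=\|p-q\|$. If $\omega=m$, the first expression equals $m\langle p,p-q\rangle\geq0$. Otherwise $\langle p,\beta_\alpha(p)\rangle=\omega\rho^2/2=4\rho$, while $\langle p,\beta_\alpha(q)\rangle\leq m\langle p-o,q-o\rangle\leq\pi\rho$. This proves the first inequality.

Next,
$$\langle q,\beta_\alpha(p)-\beta_\alpha(q)\rangle=\omega\langle q,p-q\rangle-(m-\omega)\langle q,q-o\rangle\leq-\omega r^2/2 .$$
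We also have $|\langle q,p^\perp\rangle|\leq r$, $\langle q,p\rangle=1-r^2/2$ and $s^2/(2m)\leq\omega/4$. Therefore
$$\langle q,g(u,v)\rangle\leq-\omega r^2/4+|s|r-s^2/m .$$
If $\omega=m$, the right side equals $-(mr/2-|s|)^2/m$. Otherwise $\rho>8/m$, so $r\geq\rho-\pi/m\geq\rho/2$ and $\omega r\geq4$. The right side is then at most $-r/2$.
\end{proof}

Put $\bar x=(\frac13,\frac13,\frac13)$, $c_0=1/100$ and
$$\psi(t,u,v)=\bar x+c_0e^{-t}g(u,v).$$
This is a probability vector with entries at least $1/5$. Give each particle a Poisson clock of rate $1$. When the clock rings, the particle draws a new type from $\psi(t,u,v)$. Thus $Q_{ii'}=\psi_{i'}$ for $i\neq i'$, and $f=\psi-x$. Let
$$T=1,\qquad y=\mathbf e_1,\qquad \sigma(x)=\|x-\bar x-e^{-1}(y-\bar x)\| .$$
Call this game $G_m$. It is $m$-separated, with $K=R=1$.

For $p\in S$, Lemma \ref{l_geom} shows that the first player ensures $\langle p,g\rangle\leq0$ by taking $q=p$. The second player ensures $\langle p,g\rangle\geq0$ by taking $v=(p,0)$. Since $g$ takes values in $\Pi$, the Isaacs condition holds, and $H(t,x,p)=\langle p,\bar x-x\rangle$ for all $p\in\mathbb{R}^3$. Consequently
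$$\Val(t,x)=\sigma\bigl(\bar x+e^{t-1}(x-\bar x)\bigr),\qquad\Val(0,y)=0 .$$
The process $Z(t)=e^t(X(t)-\bar x)-(y-\bar x)$ takes values in $\Pi$ and satisfies
\begin{equation}\label{Z}
Z(t)=c_0\int_0^tg(u,v)\,dr+\int_0^te^r\,d\mathcal M(r),\qquad \sigma(X(1))=e^{-1}\|Z(1)\| .
\end{equation}

\begin{Lm}\label{l_clt}
In $G_m$ the second player can ensure $\E\sigma(X(1))\geq c\sqrt h$.
\end{Lm}
\begin{proof}
He uses $s=0$ and $p=Z(t-)/\|Z(t-)\|$. Here and below $0/\|0\|$ means a fixed point of $S$. Then $\langle Z(t-),g\rangle\geq0$. The function $F(z)=(h+\|z\|^2)^{1/2}$ has gradient $z/F$, and its Hessian is at least $hF^{-3}$ times the identity. The jumps of $Z$ have length between $h$ and $4h$, and their total intensity is at least $2N/5$. Along a jump $F$ grows by a factor of at most $5$, since $F\geq h$. By Dynkin's formula and Jensen's inequality, $\phi(t)=\E F(Z(t))$ satisfies
$$\phi'(t)\geq ch^2\,\E F(Z(t))^{-3}\geq ch^2\phi(t)^{-3},\qquad\phi(0)=\sqrt h .$$
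Hence $\phi(1)\geq(1+4c)^{1/4}\sqrt h$. Finally, $\|z\|\geq F(z)-\sqrt h$.
\end{proof}

\begin{Lm}\label{l_info}
There is an absolute constant $c_2>0$ with the following property. Let $\eps=r_\kappa(M,m)$ and $h\leq c_2\eps^2$. Then in $G_m$ the second player has a rule which gives
$$\E\Bigl\|\int_0^1g(u,v)\,dt\Bigr\|\geq2^{-10}\eps$$
against every strategy with $M$ queries of kind $\kappa$. The same holds if $c_0$ is replaced by any smaller positive number.
\end{Lm}
\begin{proof}
Take $k$ from (\ref{budget}) and put
$$c_1=\tfrac1{32},\qquad s_0=c_1\eps\sqrt k,\qquad n=\lceil2k\rceil,\qquad\delta=\tfrac1{2n},\qquad t_j=\tfrac12+j\delta .$$
From $2k\leq n\leq3k$, $k\leq m/\eps$ and $k\leq\eps^{-2}$ we get
\begin{equation}\label{par}
s_0\leq c_1,\qquad s_0^2/m\leq c_1^2\eps,\qquad s_0\delta\sqrt n\geq c_1\eps/4,\qquad s_0\delta\geq c_1\eps^2/6 .
\end{equation}

\emph{The rule.} From the past controls the second player computes
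$$\zeta(t)=\int_0^t\Bigl(g(u,v)+\frac{s^2}{m}p\Bigr)dr .$$
On $[0,\frac12]$ he uses a constant control with $s=0$. On the block $(t_j,t_{j+1}]$, $0\leq j<n$, he uses $v=(p_j,\varsigma_js_0)$. Here $p_j=\zeta(t_j)/\|\zeta(t_j)\|$, and the $\varsigma_j=\pm1$ are independent fair signs. The increment of $\zeta$ over the block is
$$\Delta_j=I_j+\varsigma_js_0\delta\,p_j^\perp,\qquad I_j=\int_{t_j}^{t_{j+1}}\bigl[\beta_{\alpha(t)}(p_j)-\beta_{\alpha(t)}(q(t))\bigr]dt .$$
By Lemma \ref{l_geom}, $\langle\zeta(t_j),\Delta_j\rangle\geq0$. Hence $\|\zeta(1)\|^2\geq\sum_j\|\Delta_j\|^2$. If $\Lambda\leq n$ is the number of blocks with $\|\Delta_j\|\geq s_0\delta$, then
\begin{equation}\label{count}
\|\zeta(1)\|\geq s_0\delta\sqrt\Lambda\geq s_0\delta\Lambda/\sqrt n .
\end{equation}

\emph{Reduction to testing the signs.} Let the $j$-th \emph{record} consist of the first player's randomization, the signs $\varsigma_0,\ldots,\varsigma_{j-1}$, and the answers received up to time $t_{j+1}$. The record determines $p_j$ and $I_j$. For each record, at least one of the two vectors $I_j\pm s_0\delta p_j^\perp$ has norm at least $s_0\delta$. Let $\vartheta_j$ be the total variation distance between the laws of the record given $\varsigma_j=1$ and given $\varsigma_j=-1$. Then $\PP(\|\Delta_j\|\geq s_0\delta)\geq(1-\vartheta_j)/2$. We show below that
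\begin{equation}\label{tv}
\sum_j\vartheta_j\leq n/2 .
\end{equation}
This gives $\E\Lambda\geq n/4$. By (\ref{count}) and (\ref{par}), it follows that
$$\E\Bigl\|\int_0^1g\,dt\Bigr\|\geq\E\|\zeta(1)\|-\frac{s_0^2}{m}\geq\frac{c_1\eps}{16}-c_1^2\eps=2^{-10}\eps .$$

Let $M_j$ be the number of queries in $(t_j,t_{j+1}]$, so that $\sum_jM_j\leq M$. For a given control $u$ on this block, write $\psi^\pm(t)=\psi(t,u(t),(p_j,\pm s_0))$. The only properties of these vectors that we use are
\begin{equation}\label{psi}
\psi^\pm_i\geq1/5,\qquad\|\psi^+-\psi^-\|\leq s_0/50 .
\end{equation}
They persist when $c_0$ is decreased. Recall that the Kullback--Leibler divergence satisfies $\mathrm{KL}(x\|x')\leq\sum_i(x_i-x'_i)^2/x'_i$, and that the squared total variation distance is at most $\mathrm{KL}/2$ by Pinsker's inequality \cite{Ts}. Adding data to the record cannot decrease $\vartheta_j$.

\emph{Censuses.} The part of the record obtained by time $t_j$ is independent of $\varsigma_j$. It determines whether $M_j=0$, and if so it is the whole record. Thus $\vartheta_j\leq\PP(M_j\geq1)$, and $\sum_j\vartheta_j\leq M=k\leq n/2$.

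\emph{Inspections.} Add the types of all particles at time $t_j$ to the record, and condition on the part of the record obtained by that time. Fix a sequence of answers in the block. It determines the queries and an open-loop control $u$. Its probability can be computed under this open-loop control, for which the particles are independent Markov chains. So the probability is a product with one factor for each inspection. Suppose that a particle is inspected at time $t$, and that its last recorded type is $i$, at time $t'\in[t_j,t]$. The corresponding factor is given by the distribution
$$e^{-(t-t')}\mathbf e_i+\int_{t'}^te^{-(t-r)}\psi^\pm(r)\,dr .$$
By (\ref{psi}), $\mathrm{KL}(\psi^+\|\psi^-)\leq s_0^2$. By joint convexity, the divergence between the two displayed distributions is at most $s_0^2\delta$. The chain rule and Pinsker's inequality give
$$\vartheta_j^2\leq\tfrac12s_0^2\delta\,\E[M_j|\varsigma_j=1]\leq s_0^2\delta\,\E M_j .$$
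Since $M=k\eps^{-2}$, we conclude that $\sum_j\vartheta_j\leq(ns_0^2\delta M)^{1/2}\leq c_1k\leq n/2$.

\emph{Polls.} Attach to each ring of each clock an independent mark, uniform on $[0,1]$, which selects the new type. By (\ref{psi}) the selection can be arranged as follows. A mark in $(\frac{i-1}5,\frac i5]$ gives type $i$, $i=1,2,3$, whatever the controls are. Within a block, the next three intervals have lengths $\min\{\psi^+_i,\psi_i^-\}-\frac15$ and give type $i$ for both signs. The remaining interval, of length at most $s_0$, is divided according to the sign. So for given $u(t)$ and $p_j$, only marks above $1-s_0$ can react to the sign.

Let $\mathcal W$ be the collection of all rings and marks on $[0,1]$. It is independent of the signs, and we add it to the record. Let $ND_j$ be the number of rings in block $j$ with mark above $1-s_0$. This is a Poisson variable with mean $Ns_0\delta$. If $c_2\leq c_1/6$, then $h\leq s_0\delta$ by (\ref{par}), and
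\begin{equation}\label{D}
\sum_j\E D_j^2=n(s_0^2\delta^2+s_0\delta h)\leq\frac{s_0^2}{2n}\leq\frac{c_1^2\eps^2}{4}.
\end{equation}
Let $\mathcal E$ be the event that, for each $i$, at least $N/50$ particles have their last ring before time $\frac12$ and with mark in $(\frac{i-1}5,\frac i5]$. A given particle has this property with probability $\frac15(1-e^{-1/2})e^{-1/2}>\frac1{25}$. Since $h\leq c_2$, Chebyshev's inequality gives $\PP(\mathcal E)\geq3/4$ when $c_2$ is small.

Consider a poll at a time $t$ in block $j$. The preceding part of the enlarged record determines the state for each value of $\varsigma_j$. Call these states $X^\pm(t)$. They are the two conditional laws of the answer, and $\|X^+(t)-X^-(t)\|\leq\sqrt2D_j$. On $\mathcal E$ all their entries are at least $1/50$, so $\mathrm{KL}(X^+(t)\|X^-(t))\leq100D_j^2$. Apply the chain rule and Pinsker's inequality conditionally on $\mathcal W$. This gives
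$$\vartheta_j\leq\tfrac14+10\,\E\Bigl[D_j\sqrt{\E[M_j|\mathcal W]}\Bigr].$$
By the Cauchy--Schwarz inequality, (\ref{D}) and $M=k^2\eps^{-2}$,
$$\sum_j\vartheta_j\leq\frac n4+10\sqrt M\,\frac{c_1\eps}2=\frac n4+5c_1k\leq\frac n2 .$$
This proves (\ref{tv}) in all three cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t_low}]
(i) Take the game $G_m$ and $\eps=r_\kappa(M,m)$. By Lemma \ref{l_clt}, $\Gamma_\kappa\geq c\sqrt h$. This is enough if $h>c_2\eps^2$. Otherwise Lemma \ref{l_info}, (\ref{Z}) and (\ref{mart}) give
$$\Gamma_\kappa\geq2^{-10}e^{-1}c_0\eps-\sqrt{2h}.$$
A suitable convex combination of the two bounds proves the claim.

(ii) For $\ell\geq1$ let $U^\ell$ and $g^\ell$ be the set $U$ and the function $g$ of the game $G_{2^\ell}$. Give the first player the compact set $\prod_\ell U^\ell$. Give the second player the one-point compactification of $\mathbb N\times V$. Put $g(u,(\ell,v))=g^\ell(u_\ell,v)/\ell$ and $g(u,\infty)=0$. This function is continuous. Define $\psi$, $y$ and $\sigma$ as before.

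For $p\in S$ the first player ensures $\langle p,g\rangle\leq0$ by taking $q=p$ in every coordinate, and the second player can make $g=0$. So the Isaacs condition holds, and $H$ and $\Val$ are unchanged. Let the second player always use the least $\ell\geq1$ with $2^\ell\geq\sqrt M$. The game then becomes $G_{2^\ell}$ with $c_0/\ell$ in place of $c_0$. The proof of Lemma \ref{l_clt} is not affected by this change, and Lemma \ref{l_info} allows for it. The argument of (i) now gives $\Gamma_\kappa\geq c(\sqrt h+r_\kappa(M,\infty)/\ell)$. Finally, $\ell\leq\log_2(2M)$.
\end{proof}

\begin{proof}[End of the proof of Corollary \ref{c_fin}]
Modify $G_m$ by taking the control sets $\{1,\ldots,m\}$ and $V^m$, and replacing $g$ by $g((\alpha,o_\alpha),v_\alpha)$. The Isaacs condition holds, because the second player chooses a separate coordinate for each $\alpha$. The first player has fewer options than in $G_m$, and the second has more. Hence $\Gamma_1(N,M,y)\geq cM^{-1/2}$ for all $N$ whenever $m\geq\sqrt M$.

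For $p\in S_\alpha$, Lemma \ref{l_geom} gives $\langle p,g((\alpha,o_\alpha),v_\alpha)\rangle\leq12\pi/m$. So $H(t,x,p)\leq\langle p,\bar x-x\rangle+\|p\|/m$, and $\sigma(\bar x+e^{t-1}(x-\bar x))+(1-t)/m$ is a supersolution of (\ref{HJ}). Therefore $\Val(0,y)\leq1/m$. Choose $m=\lceil C_2\sqrt M\rceil$ with a large absolute constant $C_2$. Then
$$\Gamma_1(N,M,y)-\Val(0,y)\geq c\,m/M\quad\mbox{for all }N.$$
With $\delta=1/M$ and $N\to\infty$, this excludes a factor $o(|U|)$.
\end{proof}

\section{Conclusion}

Under the Isaacs condition and for Lipschitz data, we have found the worst-case loss of a player who is limited to $M$ censuses, inspections or polls. The result holds up to constant factors, uniformly in the number of particles and in the number $m$ of separated pieces. Replacing $\sigma$ by $-\sigma$ and splitting $V$ instead of $U$ gives the same statements for the second player.

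The games $G_m$ have infinite control sets. When $U$ is a fixed finite set, Theorem~\ref{t_up} gives the upper bounds $\eps^{-3}$ for inspections and $\eps^{-4}$ for polls. We do not know whether these two exponents are sharp in that smaller class.

\end{document}
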